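# A Sharp Sample Size Threshold for the Geometric Estimator of Multivariate Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric mutual information (GMI) of Yasaei Sekeh and Hero is estimated by keeping a fraction $\alpha$ of the sample, shuffling the rest, and counting the minimal spanning tree edges that join the two parts. We ask how many observations this estimator needs in dimension $d$ before it reports a dependency that is present, and what it reports until then. For whitened Gaussian pairs whose squared canonical correlations have a divergent sum, the GMI tends to $1$. We prove that the estimator has a sharp threshold at $n=e^{\kappa_c d}$. Above the threshold it tends to $1$. At smaller exponential rates it tends to $1-1/(2\alpha)$, a number determined by the split alone. The base $e^{\kappa_c}$ always lies between $1.163\ldots$, attained when $\mathbf Y=\mathbf X$, and $\sqrt2\,e^{-1/8}=1.248\ldots$. Without whitening, the correct value can be lost and regained any number of times as $n$ grows. Without the split, a third phase appears, with limit $-1$. Finally, over all laws and dimensions, $\alpha=1/2$ is the only split for which a vanishing GMI forces a vanishing estimate.

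## 1. Introduction

Measures of dependency between random vectors are used in feature selection and structure learning, often in dimensions where density estimation is impractical. Yasaei Sekeh and Hero [1] proposed a measure that can be estimated without densities. Their GMI is the Henze–Penrose divergence between the joint law $P$ of $(\mathbf X,\mathbf Y)$ and the product $Q$ of its marginals. One block of the sample represents $P$, and a second block is shuffled to represent $Q$. The estimate is an affine function of the number of edges between the blocks in the Euclidean minimal spanning tree (MST).

The theory in [1] treats a fixed dimension $d$. Its bias bound contains the term $n^{-\eta^2/(d(1+\eta))}$, where $\eta$ is a smoothness parameter, and this term does not vanish when $\log n=O(d)$. The Gaussian experiments in [1] reach $d=50$ with a few thousand observations, but the high-dimensional ones are run under independence. This leaves a basic question. *If $\mathbf X$ and $\mathbf Y$ are strongly dependent, how large must the sample be before the shuffled tree says so?*

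We answer this exactly for Gaussian pairs. For example, let $\mathbf Y=\mathbf X$ be standard Gaussian, let $d$ be the total dimension, and use equal blocks. The GMI equals $1$, and the dependency is visible in a single observation. Yet as $n,d\to\infty$ the estimate tends to $0$ if $n\le1.16^d$, and to $1$ if $n\ge1.17^d$.

The threshold comes from two competing effects. The squared norm fluctuates more under $P$ than under $Q$, so the unshuffled block contains more short vectors, which attract nearest neighbors. On the other hand, $P$ is thin in directions that $Q$ fills. For a shuffled point, the first effect wins in small samples and the second in large ones.

### 1.1. Related work

The edge count is due to Friedman and Rafsky [2], and its fixed-dimensional limit to Henze and Penrose [3]. It is known to fail in high dimension under scale alternatives, because the more dispersed sample attaches to the less dispersed one [4,5]. This is related to hubness [6]. In the dependency problem $P$ and $Q$ have the same mean and total variance, so all interpoint distances agree to first order and a finer analysis is needed.

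The closest work is that of Chen [7], who studies the nearest-neighbor graph of isotropic Gaussian samples with $d\asymp\log n$. Under the null, that paper finds the distance and norm of a nearest neighbor and deduces that mutual neighbors are rare. It then obtains local power against location and scale alternatives. We use the same norm argument for mutual neighbors. Our alternatives are anisotropic and nonlocal, and the transitions below do not appear in [7].

Our ball estimates use the tilting method of Bahadur and Ranga Rao [8]. The functions $D_{\nu\mu}$ below are distortion–rate functions of mismatched random codebooks; see [9]. Kernel smoothers with $d\asymp\log n$ were studied through the random energy model in [10,11]. Nearest-neighbor estimators of Shannon information can require a sample size exponential in the information [12], and [13] describes the corresponding transition in fixed dimension. The obstruction here is different: the GMI is bounded, and the strongest dependency has the lowest threshold.

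### 1.2. Contribution

We prove four main results.

1. We find the limit of the estimator for strongly dependent Gaussian pairs with well-conditioned marginals when $\log n=O(d)$.
2. For whitened pairs we prove that there is one critical rate, with sharp universal bounds. For other pairs there can be arbitrarily many.
3. We show that omitting the split creates a second threshold, given by the golden ratio.
4. We determine the exact worst-case error near independence for every split, with no assumption on the law or the dimension.

### 1.3. Organization

Section 2 states the results, Section 3 evaluates the thresholds, and Section 4 concludes. All proofs are in the Appendices.

Laws and dimensions may vary with $n$, and random quantities converge in probability. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\mathrm I$ for the identity matrix, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Positive constants $c,C$ do not depend on $n$ or $d$.

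## 2. The GMI estimator in growing dimension

Let $\mathbf X\in\mathbb R^{d_x}$, $\mathbf Y\in\mathbb R^{d_y}$ and $d=d_x+d_y$. Let $f,g$ be densities of $P,Q$ with respect to a common measure. For fixed $\alpha\in(0,1)$ and $\beta=1-\alpha$, the GMI is
$$I_\alpha=1-\int\frac{fg}{\alpha f+\beta g}=\alpha\beta\int\frac{(f-g)^2}{\alpha f+\beta g}.\tag{1}$$
With $\mathrm{TV}=\frac12\int|f-g|$, the Cauchy–Schwarz inequality and pointwise bounds on the integrands give
$$4\alpha\beta\,\mathrm{TV}^2\le I_\alpha\le\mathrm{TV},\qquad 1-I_\alpha\le\frac{1-\mathrm{TV}}{\min(\alpha,\beta)}.\tag{2}$$

Take $n=n'+n''$ independent observations from $P$, with $n'/n\to\alpha$. The *joint points* are $(\mathbf X_i,\mathbf Y_i)$ for $i\le n'$. The *shuffled points* are $(\mathbf X_i,\mathbf Y_{\pi(i)})$ for $i>n'$, where $\pi$ is a uniform permutation of these indices. Let $\mathfrak R$ count the MST edges between the two blocks. Ties are broken by an independent uniform ordering of the pairs of points. The estimator of [1] is
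$$\widehat I=1-\frac{n\,\mathfrak R}{2n'n''}.\tag{3}$$

### 2.1. The limit of the estimator

We use two assumptions.

- **(A.1)** $P=\mathcal N(0,\Sigma_P)$, possibly singular, and the eigenvalues of both marginal covariances lie in $[1/K,K]$ for a fixed $K$. Thus $Q=\mathcal N(0,\Sigma_Q)$ with $\Sigma_Q$ block diagonal.
- **(A.2)** The quantity $s=\|\mathrm{Cov}(\mathbf X,\mathbf Y)\|_F^2$ satisfies $s\to\infty$ and $s\log n/d\to\infty$.

If $s\asymp d$, then (A.2) only asks that $n,d\to\infty$. The statistic $\mathbf x^\top\mathrm{Cov}(\mathbf X,\mathbf Y)\,\mathbf y$ has mean $s$ under $P$, mean $0$ under $Q$, and variance $O(s)$ under both. Hence $\mathrm{TV}\to1$, and **$I_\alpha\to1$** by (2).

Put $\sigma_n=\sqrt{\min(\log n,d)}$ and $N=\log(n/\sigma_n)$. For $\nu,\mu\in\{P,Q\}$ define
$$\ell_{\nu\mu}(\lambda)=\tfrac12\log\det(\mathrm I+\lambda\Sigma_\mu)+\tfrac\lambda2\operatorname{tr}\big[(\mathrm I+\lambda\Sigma_\mu)^{-1}\Sigma_\nu\big],\qquad D_{\nu\mu}(N)=\max_{\lambda>0}\frac{\ell_{\nu\mu}(\lambda)-N}{\lambda}.\tag{4}$$
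The maximizer $\lambda_{\nu\mu}$ is unique. We will see that $D_{\nu\mu}(N)$ is the typical half squared distance from a point of law $\nu$ to the block of law $\mu$. Set
$$\Delta=D_{QP}(N)-D_{QQ}(N),\qquad A=(\mathrm I+\lambda_{QP}\Sigma_P)^{-1}-(\mathrm I+\lambda_{QQ}\Sigma_Q)^{-1},\qquad v^2=\tfrac12\operatorname{tr}\big[(A\Sigma_Q)^2\big].$$

**Theorem 1.** *Assume (A.1), (A.2) and $\log n=O(d)$. Then $v^2\asymp s\log n/d$, and*
$$\widehat I=1-\frac1{2\alpha}\,\Phi\Big(-\frac\Delta v\Big)+o_P(1).\tag{5}$$

The proof is in Appendix B. It shows that almost every joint point has a joint nearest neighbor, and so does a fraction $\Phi(-\Delta/v)$ of the shuffled points.

### 2.2. The critical sample size

Call the pair *whitened* if $\Sigma_Q=\mathrm I$. The singular values $\rho_j\in[0,1]$ of $\mathrm{Cov}(\mathbf X,\mathbf Y)$ are then the canonical correlations, and $s=\sum_j\rho_j^2$. Define
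$$\kappa_{\max}=\tfrac12\log2-\tfrac18\approx0.2216.$$
Define $\kappa_{\min}$ through the unique solution $(x,y)\in(0,1)^2$ of
$$(1+y)^2=2x(1+x),\qquad -2\log x-2x(1-x)=-\log y-\tfrac12(1-y^2)=:4\kappa_{\min}.\tag{6}$$
Numerically, $x\approx0.5792$, $y\approx0.3525$ and $\kappa_{\min}\approx0.1512$.

**Theorem 2.** *Let the pair be whitened and satisfy (A.1) and (A.2). The equation $D_{QP}(\kappa d)=D_{QQ}(\kappa d)$ has exactly one root $\kappa_c>0$, and the following hold.*

*(i) For each fixed $\varepsilon>0$,*
$$\widehat I\to\begin{cases}1-\dfrac1{2\alpha}&\text{if }\log n\le(\kappa_c-\varepsilon)d,\\[2mm] 1&\text{if }\log n\ge(\kappa_c+\varepsilon)d.\end{cases}$$

*(ii) We have $\kappa_{\min}\le\kappa_c<\kappa_{\max}$. The lower bound is attained when $\mathbf Y=\mathbf X$, and $\kappa_c\to\kappa_{\max}$ when $\max_j\rho_j\to0$.*

*(iii) If $\max_j\rho_j\to0$ and $\sqrt s\,(d^{-1}\log n-\kappa_c)\to t\in\mathbb R$, then $\widehat I\to1-\Phi(-t)/(2\alpha)$.*

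The proof is in Appendix C.

**Remarks.**

1. Part (i) places no upper bound on $n$.
2. Below the threshold the limit is less than $1/2$ for every split. It is zero for $\alpha=1/2$ and negative for $\alpha<1/2$.
3. The theorem concerns the value of the estimate. It does not assert that a permutation test based on the tree has no power.

Uniqueness of the threshold depends on whitening. If the features have different scales, more data can destroy a correct estimate. The next result is proved in Appendix D.

**Proposition 1.** *For each $L\ge1$ there are a Gaussian law on $\mathbb R^L\times\mathbb R^L$ and rates $0<\kappa_1<\dots<\kappa_{2L}$ with the following property. Let $(\mathbf X,\mathbf Y)$ consist of $d/(2L)$ independent copies of this law, and let $\log n/d\to\kappa_j$. Then $\widehat I\to1-1/(2\alpha)$ for odd $j$, and $\widehat I\to1$ for even $j$.*

### 2.3. The estimator without a split

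One might instead use every observation twice. Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, and build the MST on all $2n$ points $(\mathbf X_i,\mathbf Y_i)$ and $(\mathbf X_i,\mathbf Y_{\pi(i)})$. If $\mathfrak R^\circ$ is its edge count, (3) becomes $\widehat I^\circ=1-\mathfrak R^\circ/n$. With $\phi=(1+\sqrt5)/2$, put
$$\kappa_\circ=\tfrac12(\log\phi-\phi^{-3})\approx0.1226.$$

**Theorem 3.** *Let the pair be Gaussian and whitened, with $d_x=d_y$ and $s=o(d)$. Let $n\to\infty$ and fix $\varepsilon>0$.*

*(i) If $\log n\le(\kappa_\circ-\varepsilon)d$, then $\widehat I^\circ\to-1$. This includes independent $\mathbf X$ and $\mathbf Y$.*

*(ii) If $s\to\infty$ and $(\kappa_\circ+\varepsilon)d\le\log n=O(d)$, then $\widehat I^\circ$ satisfies (5) with $\alpha=1/2$.*

The proof is in Appendix E. When $s\to\infty$, the unsplit estimate therefore passes through the values $-1$, $0$ and $1$ as $\log n/d$ crosses $\kappa_\circ$ and $\kappa_c$.

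### 2.4. Minimax parameter $\alpha$ near independence

The minimax analysis in [1] optimizes an upper bound over a range contained in $(0,1/4]$, while Table 1 of [1] favors $\alpha=1/2$. Near independence, with the dimension unrestricted, the minimax problem has an exact solution.

**Theorem 4.** *For any sequence of laws, in any dimensions, with $I_\alpha\to0$,*
$$1-\frac1{2\min(\alpha,\beta)}-o_P(1)\ \le\ \widehat I\ \le\ 1-\frac1{2\max(\alpha,\beta)}+o_P(1).$$
*For every $\kappa>0$, each bound is attained by a sequence with standard Gaussian marginals, $\log n/d\to\kappa$ and $I_\alpha\le e^{-cd}$.*

The proof is in Appendix F. The worst limiting error near independence is thus $|1-2\alpha|/(2\min(\alpha,\beta))$. It vanishes only at $\alpha=1/2$, and it is at least $1$ for $\alpha\le1/4$.

## 3. Numerical values

Table 1 evaluates the exponential scales in Theorems 2 and 3. The entries omit subexponential factors and are not simulation results.

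| $d$ | $e^{\kappa_\circ d}$ | $e^{\kappa_{\min}d}$ | $e^{\kappa_{\max}d}$ |
|---|---|---|---|
| 50 | $4.6\times10^2$ | $1.9\times10^3$ | $6.5\times10^4$ |
| 100 | $2.1\times10^5$ | $3.7\times10^6$ | $4.2\times10^9$ |
| 200 | $4.4\times10^{10}$ | $1.4\times10^{13}$ | $1.8\times10^{19}$ |

*Table 1. Critical sample sizes on the exponential scale.*

## 4. Conclusion

For strongly dependent whitened Gaussian pairs, the GMI estimator starts to work at a sample size between roughly $1.163^d$ and $1.248^d$, whatever the canonical correlations. At smaller exponential rates its value is determined by the split. Our limit formula does not cover non-Gaussian pairs or Gaussian pairs with bounded $s$. Theorem 4 shows that Gaussian marginals alone do not make any exponential sample size sufficient when $\alpha\ne1/2$.

## 5. Appendices

Appendix A reduces the tree to nearest neighbors and locates those neighbors. Appendices B–F prove the results in the order stated.

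### 5.1. Appendix A: Preliminary lemmas

**Lemma 1.** *For $n$ points in two blocks, let $S_q$ count the points that have a point of the other block among their $q$ nearest neighbors. Let $M$ count the pairs of mutual nearest neighbors. Then*
$$|\mathfrak R-S_1|\le M,\qquad \mathfrak R\le qS_q+n/q.$$

*Proof.* The $n-M$ distinct nearest-neighbor edges belong to the MST, which has $M-1$ further edges. The count $S_1$ includes each nearest-neighbor edge between the blocks once, or twice if it is mutual. This gives the first bound.

When Kruskal's algorithm adds the edge $\{i,j\}$, every point closer to $i$ than $j$ is already lies in the component of $i$, and similarly for $j$. If neither endpoint is among the $q$ nearest neighbors of the other, both components therefore have more than $q$ points. Such a component is formed from two components of size at most $q$ at most $n/q$ times. So there are at most $n/q$ edges of this kind. $\square$

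**Lemma 2.** *Let $V=\frac12\sum_{j\le d}\xi_j^2$, with independent $\xi_j\sim\mathcal N(m_j,\varsigma_j^2)$. Suppose that $\varsigma_j^2\le C$ for all $j$, and $\varsigma_j^2\ge c$ for at least $d/2$ indices. As $d\to\infty$, the density of $V$ is $O(d^{-1/2})$, uniformly in its argument and in the means. If also $\sum_jm_j^4=O(d)$, then $\operatorname{Var}V\asymp d$ and the density of the standardized $V$ converges uniformly to $\varphi$.*

*Proof.* We have $|\mathbb Ee^{itV}|\le(1+c^2t^2)^{-d/8}$, and the integral of this bound is $O(d^{-1/2})$. Under the additional condition, $\operatorname{Var}V=\sum_j(m_j^2\varsigma_j^2+\varsigma_j^4/2)\asymp d$. The fourth central moments of the summands add up to $O(d)$, so Lyapunov's theorem applies. The standardized characteristic function is bounded by $(1+c't^2/d)^{-d/8}\le(1+c't^2/8)^{-1}$ for $d\ge8$. Fourier inversion and dominated convergence finish the proof. $\square$

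For the rest of this appendix assume (A.1) and $n,d\to\infty$. Put $E=\Sigma_P-\Sigma_Q$. The matrices $\Sigma_Q\pm E$ are the covariances of $(\mathbf X,\pm\mathbf Y)$, so $-\Sigma_Q\preceq E\preceq\Sigma_Q$. Hence $s=O(d)$, and the eigenvalues $\tau_j$ of either $\Sigma_\mu$ lie in $[0,2K]$. By interlacing, at least $d/2$ of them are at least $1/K$. Differentiating (4) gives
$$-\ell_{\nu\mu}''(\lambda)=\tfrac12\operatorname{tr}\big[\Sigma_\mu^2(\mathrm I+\lambda\Sigma_\mu)^{-2}\big]+\operatorname{tr}\big[\Sigma_\mu(\mathrm I+\lambda\Sigma_\mu)^{-3}\Sigma_\nu\big]\in\Big[\frac{cd}{(1+\lambda)^2},\,Cd\Big].\tag{7}$$

Let $k_{\nu\mu}=\ell_{\nu\mu}-\lambda\ell_{\nu\mu}'$. Its derivative is $-\lambda\ell_{\nu\mu}''$, so it increases from $0$ to $\infty$. The maximizer in (4) is the unique root of $k_{\nu\mu}(\lambda)=N$. By (7), it stays bounded if $\log n=O(d)$ and tends to infinity if $\log n/d\to\infty$. Note that $\ell_{\nu\mu}'(0)=\operatorname{tr}\Sigma_Q=\operatorname{tr}\Sigma_P$. With $\omega=\min(\lambda_{\nu\mu},1)$, (7) also gives
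$$\omega^2d\asymp\sigma_n^2,\qquad D_{\nu\mu}(N)=\ell_{\nu\mu}'(\lambda_{\nu\mu})\le\operatorname{tr}\Sigma_Q-c\,\omega d.\tag{8}$$

Write $H_z(w)=|w-z|^2/2$ and
$$\Lambda_\mu(z,\lambda)=-\log\int e^{-\lambda H_z}\,d\mu=\tfrac12\log\det(\mathrm I+\lambda\Sigma_\mu)+\tfrac\lambda2z^\top(\mathrm I+\lambda\Sigma_\mu)^{-1}z.$$
For $z\sim\nu$ and $\lambda=\lambda_{\nu\mu}$, define
$$a_\mu(z)=\frac{\Lambda_\mu(z,\lambda)-N}{\lambda},\qquad B_\mu(u)=\{w:H_z(w)\le a_\mu(z)+u/\lambda\}.$$
The variable $a_\mu(z)$ has mean $D_{\nu\mu}(N)$ and variance $O(d)$.

**Lemma 3.** *Let $z\sim\nu$ and $\lambda=\lambda_{\nu\mu}$. Suppose that $\log n=O(d)$ or $\mu=\nu$. For each fixed $u\in\mathbb R$:*

*(i) $n\mu(B_\mu(u))=e^u\gamma(z)+o_P(1)$, where $\gamma(z)>0$ does not depend on $u$, and both $\gamma(z)$ and $1/\gamma(z)$ are $O_P(1)$.*

*(ii) $n\mu'(B_\mu(u))\le C\exp\{u+\Lambda_\mu(z,\lambda)-\Lambda_{\mu'}(z,\lambda)\}$ for $\mu'\in\{P,Q\}$.*

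*(iii) If both $\mu=\nu$ and $\log n=O(d)$, there is a deterministic set $\mathcal E_\nu$, not depending on $u$, with $\nu(\mathcal E_\nu)\to1$ and $n\nu(B_\nu(u)\cap\mathcal E_\nu)=o_P(1)$.*

*Proof.* Define the tilted law $\mu^z(dw)=e^{\Lambda_\mu(z,\lambda)-\lambda H_z(w)}\mu(dw)$. In an eigenbasis of $\Sigma_\mu$ its coordinates are independent, with
$$w_j-z_j\sim\mathcal N\Big(-\frac{z_j}{1+\lambda\tau_j},\ \frac{\tau_j}{1+\lambda\tau_j}\Big).$$
Thus $\lambda H_z=\omega V$, where $\xi_j=\sqrt{\max(\lambda,1)}\,(w_j-z_j)$ satisfies the variance conditions of Lemma 2. The same is true when $\mu'$ is tilted at this $\lambda$. Let $p_{\mu'}$ be the density of $\lambda H_z$ under that tilt. Undoing the tilt gives
$$n\mu'(B_\mu(u))=e^{u+\Lambda_\mu-\Lambda_{\mu'}}\int_0^\infty e^{-t}\,\sigma_n\,p_{\mu'}(\lambda a_\mu+u-t)\,dt.\tag{9}$$
By Lemma 2 and (8), $p_{\mu'}\le C/\sigma_n$. This proves (ii).

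Now take $\mu'=\mu$. Under either hypothesis, the means $m_j$ are centered Gaussian functions of $z$ with bounded variances, so $\sum_jm_j^4=O_P(d)$. The tilted standard deviation $\hat\sigma$ of $\lambda H_z$ is therefore of order $\sigma_n$ in probability. The tilted mean is $\lambda\Lambda_\mu'$, the prime denoting the derivative in $\lambda$. The difference
$$\zeta=\lambda a_\mu-\lambda\Lambda_\mu'=\Lambda_\mu-\lambda\Lambda_\mu'-N$$
has expectation $k_{\nu\mu}(\lambda)-N=0$. Its random part is $\frac12\sum_j\lambda^2\tau_jz_j^2/(1+\lambda\tau_j)^2$, which has variance $O(\omega^4d)$. Hence $\zeta=O_P(\sigma_n)$. Since $\sigma_n\to\infty$, Lemma 2 and (9) give (i) with $\gamma=(\sigma_n/\hat\sigma)\varphi(\zeta/\hat\sigma)$.

For any set $\mathcal E$, undoing the tilt also gives
$$n\mu(B_\mu(u)\cap\mathcal E)\le e^u\sigma_n\,\mu^z(\mathcal E).\tag{10}$$
In case (iii), put $\theta_j=\lambda\tau_j/(1+\lambda\tau_j)$. Under $\nu^z$, the variable $|w|^2$ has variance $O_P(d)$ and mean
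$$\sum_j\big[\theta_j^2z_j^2+\tau_j(1-\theta_j)\big]=\operatorname{tr}\Sigma_Q-\sum_j\tau_j\theta_j(1-\theta_j)+O_P(\sqrt d).$$
The last sum is at least $2c_0\lambda d$ for some $c_0>0$, and $\lambda d\gg\sqrt d$. Take $\mathcal E_\nu=\{|w|^2\ge\operatorname{tr}\Sigma_Q-c_0\lambda d\}$. Chebyshev's inequality gives $\nu(\mathcal E_\nu)\to1$ and $\nu^z(\mathcal E_\nu)=O_P(\sigma_n^{-2})$. Now apply (10). $\square$

We next account for the dependence caused by the shuffle. Condition on $\pi$. By Markov's inequality we may assume that it has at most $\sqrt n$ fixed points. Call the corresponding shuffled points *irregular*; they have law $P$. All other points are *regular*, and have law $P$ or $Q$ according to their block.

Two points are *partners* if they use a common original observation. Each point has a bounded number of partners and is independent of the family of all remaining points. Each block contains $cn$ regular points no two of which are partners, and these are i.i.d. For a regular point $z$, let $T_\mu$ be the minimum of $H_z$ over the regular points of block $\mu$, excluding $z$ and its partners. The estimates below are uniform in the choice of $z$.

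**Lemma 4.** *Suppose that $\log n=O(d)$, and let $z$ be a regular point of law $\nu$. Then*
$$T_\mu=a_\mu(z)+O_P(1/\lambda_{\nu\mu})=D_{\nu\mu}(N)+O_P(\sqrt d).\tag{11}$$
*With probability tending to one, the nearest neighbor of $z$ is the point attaining $\min(T_P,T_Q)$. The number of mutual nearest-neighbor pairs within a block is $o_P(n)$.*

*Proof.* Given $z$, the probability that $B_\mu(u)$ contains an eligible point is at most $n\mu(B_\mu(u))$. The probability that it contains none is at most $\exp\{-cn\mu(B_\mu(u))\}$. Apply Lemma 3(i) and let $u\to-\infty$ and $u\to+\infty$, respectively. This proves (11), because $1/\lambda_{\nu\mu}=o(\sqrt d)$.

An irregular point is nearest with probability $o(1)$, since $\sqrt n\,P(B_P(u))=o_P(1)$. If $w$ is a partner of $z$, their $\mathbf X$ parts come from different observations, and so do their $\mathbf Y$ parts. Thus $H_z(w)=\operatorname{tr}\Sigma_Q+O_P(\sqrt d)$. By (8) and (11), this exceeds $T_\nu$ with probability tending to one.

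By Lemma 3(iii), the point attaining $T_\nu$ lies outside $\mathcal E_\nu$ with probability tending to one. A mutual pair within block $\nu$ contains either a point outside $\mathcal E_\nu$ or a point whose nearest neighbor is in the same block and in $\mathcal E_\nu$. The expected number of points of each kind is $o(n)$. $\square$

### 5.2. Appendix B: Theorem 1

*Proof.* By (8), all four maximizers are of order $\bar\lambda=\sqrt{\log n/d}$, which is bounded. Assumption (A.2) gives $\bar\lambda^2s\to\infty$.

**Comparison of the blocks.** Put $\delta_\nu=\ell_{\nu P}-\ell_{\nu Q}$. Substituting each maximizer into the other problem in (4) yields
$$\frac{\delta_\nu(\lambda_{\nu Q})}{\lambda_{\nu Q}}\le D_{\nu P}(N)-D_{\nu Q}(N)\le\frac{\delta_\nu(\lambda_{\nu P})}{\lambda_{\nu P}}.\tag{12}$$
Define
$$\Theta=\lambda\Sigma_Q(\mathrm I+\lambda\Sigma_Q)^{-1},\qquad J=\lambda(\mathrm I+\lambda\Sigma_Q)^{-1/2}E\,(\mathrm I+\lambda\Sigma_Q)^{-1/2}.$$
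Then $\|J\|\le\|\Theta\|<1$, and
$$\delta_Q=\tfrac12\log\det(\mathrm I+J)+\tfrac12\operatorname{tr}\big[((\mathrm I+J)^{-1}-\mathrm I)\Theta\big].$$
The same formula gives $\delta_P$ if the last $\Theta$ is replaced by $\Theta+J$. The matrix $\Theta$ is block diagonal, while odd powers of $J$ have zero diagonal blocks. Expanding in $J$, we obtain
$$\delta_Q=\frac12\sum_{m\ge1}\operatorname{tr}\Big[J^{2m}\Big(\Theta-\frac{\mathrm I}{2m}\Big)\Big],\qquad \delta_P=\frac12\sum_{m\ge1}\operatorname{tr}\Big[J^{2m}\Big(\Theta-\mathrm I-\frac{\mathrm I}{2m}\Big)\Big].\tag{13}$$
In particular,
$$\delta_P\le-\tfrac14\|J\|_F^2,\qquad \delta_Q\le\tfrac12\|J\|_F^2\Big(\frac{\|\Theta\|}{1-\|\Theta\|^2}-\frac12\Big).\tag{14}$$

For bounded $\lambda$ we have $\|J\|_F^2\asymp\lambda^2s$, $\|J'\|_F\le C\sqrt s$, $\|\Theta'\|\le C$ and $\|J\|\le1-c$. Termwise differentiation of (13) gives $|\delta_\nu|+\lambda|\delta_\nu'|\le C\lambda^2s$. Hence $|k_{\nu P}-k_{\nu Q}|\le C\lambda^2s$. Since $k_{\nu\mu}'\ge c\lambda d$,
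$$|\lambda_{\nu P}-\lambda_{\nu Q}|\le C\bar\lambda s/d.\tag{15}$$

For $z\sim\nu$ let $W(z)=a_P(z)-a_Q(z)$. This is a constant plus $\frac12z^\top A_\nu z$, where
$$A_\nu=(\mathrm I+\lambda_{\nu P}\Sigma_P)^{-1}(\lambda_{\nu Q}\Sigma_Q-\lambda_{\nu P}\Sigma_P)(\mathrm I+\lambda_{\nu Q}\Sigma_Q)^{-1}$$
and $A_Q=A$. The outer factors and their inverses have bounded norm. The middle factor has squared Frobenius norm
$$(\lambda_{\nu Q}-\lambda_{\nu P})^2\|\Sigma_Q\|_F^2+2\lambda_{\nu P}^2s.$$
By (15) and $s=O(d)$, it follows that $\|A_\nu\|_F^2\asymp\bar\lambda^2s$. Also $\|A_\nu\|\le C\bar\lambda$. This proves $v^2\asymp\bar\lambda^2s$. By Lemma 4,
$$T_P-T_Q=W(z)+O_P(1/\bar\lambda).\tag{16}$$

**Joint points.** For $\nu=P$, (12) and (14) give $\mathbb EW\le-c\bar\lambda s$. The standard deviation $O(\bar\lambda\sqrt s)$ of $W$ and the scale $1/\bar\lambda$ of the error in (16) are both $o(\bar\lambda s)$. So all but $o_P(n)$ joint points have a joint nearest neighbor. Consequently only $o_P(n)$ mutual pairs join the two blocks, and Lemma 4 gives $M=o_P(n)$.

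**Shuffled points.** For $\nu=Q$, the variable $W$ has mean $\Delta$ and variance $v^2$. After diagonalization, it is a constant plus a weighted sum of independent $\chi_1^2$ variables, with weights $O(\bar\lambda)=o(v)$. Lyapunov's theorem gives $(W-\Delta)/v\Rightarrow\mathcal N(0,1)$. Hence
$$Q(W<0)=\Phi(-\Delta/v)+o(1).$$

We claim that $T_P-T_Q$ and $W$ have the same sign with probability tending to one. By passing to subsequences, it suffices to consider two cases.

- If $\bar\lambda$ is bounded away from zero, then $v\to\infty$. The normal limit shows that $|W|\to\infty$ in probability, while the error in (16) is $O_P(1)$.
- If $\bar\lambda\to0$, then (12) and (14) give $\Delta\le-c\bar\lambda s$, and the argument for joint points applies. In this case $\Delta/v\to-\infty$.

The indicators $\mathbf 1\{W(z)<0\}$ of two shuffled points are independent unless the points are partners. Their sum therefore has variance $O(n)$. We conclude that $S_1/n=\beta\,\Phi(-\Delta/v)+o_P(1)$. Lemma 1 and (3) now give (5). $\square$

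### 5.3. Appendix C: Theorem 2

*Proof.* Drop the first subscript when it is $Q$, and put $G(\kappa)=D_P(\kappa d)-D_Q(\kappa d)$. Let $\theta=\lambda/(1+\lambda)$ and $s_m=\sum_j\rho_j^{2m}\le s$. From (4) and (13),
$$k_Q=-\tfrac d2\big[\log(1-\theta)+\theta(1-\theta)\big],\qquad \frac{\delta}{\lambda}=s\,\theta(1-\theta)\,b(\theta),\tag{17}$$
where
$$b(\theta)=\theta-\frac12+\sum_{m\ge2}\frac{s_m}s\,\theta^{2m-2}\Big(\theta-\frac1{2m}\Big).$$

**The sign of $b$.** For $\theta\le1/4$ we have $b\le\theta/(1-\theta^2)-1/2<-0.2$. For $\theta\ge1/4$ the terms of the sum are nonnegative and nondecreasing. So on this range $b'\ge1$ and
$$\theta-\frac12\le b(\theta)\le b_1(\theta):=\frac\theta{1-\theta^2}+\frac{\log(1-\theta^2)}{2\theta^2}.$$
Since $b_1(0.44)<-0.01$, we get $b\le-0.01$ on $(0,0.44]$ and $b\ge0.01$ on $[0.51,1)$.

On $[0.44,0.51]$ we have $|b|\le1$, so the derivative of $\theta(1-\theta)b(\theta)$ is at least $0.24-0.12>0$. Let $[\lambda_-,\lambda_+]$ be the corresponding interval of $\lambda$. On it,
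$$k_Q-k_P=\lambda^2(\delta/\lambda)'\ge cs.\tag{18}$$

**Uniqueness of the root.** Put $\kappa_-=k_P(\lambda_-)/d$ and $\kappa_+=k_Q(\lambda_+)/d$. By (18), $\kappa_-<\kappa_+$. By (12) and (17), $G<0$ on $(0,\kappa_-]$ and $G>0$ on $[\kappa_+,\infty)$. In these ranges $|G|\ge cs$ as long as $\kappa$ stays in a fixed compact subset of $(0,\infty)$.

For $\kappa\in[\kappa_-,\kappa_+]$, the maximizers at $N=\kappa d$ satisfy $\lambda_P\ge\lambda_-$ and $\lambda_Q\le\lambda_+$. If either lies in $[\lambda_-,\lambda_+]$, then (18) and $k_\mu'\le Cd$ give $\lambda_P-\lambda_Q\ge cs/d$. Otherwise $\lambda_Q<\lambda_-<\lambda_+<\lambda_P$, and the same bound holds because $s\le d/2$. Since $D_\mu'(N)=-1/\lambda_\mu$,
$$G'(\kappa)=d\Big(\frac1{\lambda_Q}-\frac1{\lambda_P}\Big)\ge cs\qquad\text{on }[\kappa_-,\kappa_+].\tag{19}$$
Thus $G$ has a unique zero $\kappa_c$. On compact subsets of $(0,\infty)$ we also have $|G(\kappa)|\ge cs\min(|\kappa-\kappa_c|,1)$.

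**Part (i).** Pass to a subsequence along which $\log n/d$ converges in $[0,\infty]$. If the limit is zero, Appendix B showed that $\Delta/v\to-\infty$. If it is finite and positive, then $|\Delta|\ge c_\varepsilon s$ with the required sign, while $v\asymp\sqrt s$. Theorem 1 settles both cases.

Suppose now that $\log n/d\to\infty$. Let $z\sim\nu$ and $\lambda=\lambda_{\nu\nu}$, so that $\theta\to1$. Put $r_j=\theta\rho_j$, and let $z_{j\pm}$ be the coordinates of $z$ along the eigenvectors of $\Sigma_P$ with eigenvalues $1\pm\rho_j$. Then $\Lambda_Q(z,\lambda)-\Lambda_P(z,\lambda)=\sum_jF_j$, with independent terms
$$F_j=-\frac12\log(1-r_j^2)+\frac{\theta r_j}2\Big(\frac{z_{j+}^2}{1+r_j}-\frac{z_{j-}^2}{1-r_j}\Big).$$
Under $P$, the variable $\theta z_{j\pm}^2/(1\pm r_j)$ is a $\chi_1^2$ variable times $(\theta\pm r_j)/(1\pm r_j)$. These factors lie in $[0,1]$, and the one with the plus sign is larger. So $\mathbb EF_j\ge r_j^2/2$ and $\operatorname{Var}F_j\le r_j^2$, whence $\sum_jF_j\to+\infty$. Under $Q$, once $\theta\ge0.8$,
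$$\mathbb Ee^{F_j/2}=\frac{(1-r_j^2)^{1/4}}{\big(1-(1-\theta/2)^2r_j^2\big)^{1/2}}\le(1-r_j^2)^{0.07}\le e^{-0.07r_j^2}.$$
Here we used $1-0.36x\ge(1-x)^{0.36}$ for $x\in[0,1]$. Hence $\sum_jF_j\to-\infty$.

In both cases Lemma 3(ii) gives $n\mu'(B_\nu(u))=o_P(1)$ for the other law $\mu'$. So with probability tending to one, $B_\nu(u)$ contains no regular point of the other block. It also contains no irregular point, since $\sqrt n\,P(B_\nu(u))=o_P(1)$. For fixed $q$ and large $u$, Lemma 3(i) shows that it contains at least $q$ further points of block $\nu$ with probability arbitrarily close to one. Thus $S_q=o_P(n)$ for every $q$, and Lemma 1 gives $\mathfrak R=o_P(n)$.

**Part (ii).** At $\kappa=\kappa_{\max}$, (17) gives $\lambda_Q=1$. Since $b(1/2)>0$, (12) gives $G(\kappa_{\max})>0$, so $\kappa_c<\kappa_{\max}$.

If $\max_j\rho_j\to0$, then $s/d\to0$, and $b(\theta)\to\theta-1/2$ locally uniformly together with its derivative. For fixed $\kappa<\kappa_{\max}$, (15) shows that $\lambda_P$ converges to a number below $1$. Then (12) gives $G(\kappa)<0$ eventually. Hence $\kappa_c\to\kappa_{\max}$.

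For $\mathbf Y=\mathbf X$, the function $\ell_P$ equals
$$\ell_*(\lambda)=\frac d4\Big[\log(1+2\lambda)+\frac\lambda{1+2\lambda}+\lambda\Big]=\ell_Q(\lambda)+\frac d2\,\theta^2b_1(\theta).$$
Put $x=1/(1+\lambda_Q)$ and $y=1/(1+2\lambda_P)$. The equations $\ell_P'(\lambda_P)=\ell_Q'(\lambda_Q)$ and $k_P(\lambda_P)=k_Q(\lambda_Q)=\kappa d$ become (6). So (6) has a unique solution, and $\kappa_c=\kappa_{\min}$ in this case.

By (4), the line $\lambda\mapsto\kappa_{\min}d+\lambda D_Q(\kappa_{\min}d)$ therefore lies above both $\ell_Q$ and $\ell_*$. For any whitened pair, the bounds on $b$ and $s\le d/2$ give $\ell_P\le\max(\ell_Q,\ell_*)$. The line thus lies above $\ell_P$ as well. This means that $G(\kappa_{\min})\le0$, so $\kappa_c\ge\kappa_{\min}$.

**Part (iii).** Uniformly for $\kappa$ between $\kappa_c$ and $N/d$, both maximizers tend to $1$. There (17) gives $k_Q'\sim d/4$ and $k_Q-k_P\sim s/16$. The identity $k_Q(\lambda_P)-k_Q(\lambda_Q)=(k_Q-k_P)(\lambda_P)$ yields $\lambda_P-\lambda_Q\sim s/(4d)$. By (19), $G'\sim s/4$.

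Since $\|\Sigma_P-\mathrm I\|\to0$, the factorization of $A$ in Appendix B gives $v^2\sim s/16$. Finally, $N-\log n=O(\log d)=o(d/\sqrt s)$. Hence $\Delta/v\to t$, and Theorem 1 applies. $\square$

### 5.4. Appendix D: Proposition 1

*Proof.* Take $L$ independent pairs of scalars. Both members of the $i$th pair have variance $100^{-i}$, and their correlation is $10^i\epsilon$, for a small fixed $\epsilon>0$. The functions $\ell_{\nu\mu}/d$ do not depend on $d$. Put $\theta_i=\lambda/(100^i+\lambda)$. By (13), locally uniformly in $\lambda$,
$$\frac{\delta_Q(\lambda)}d=\frac{\epsilon^2}{2L}\Psi(\lambda)+O(\epsilon^4),\qquad\Psi(\lambda)=\sum_{i=1}^L100^i\,\theta_i^2\Big(\theta_i-\frac12\Big).$$

At $\lambda=100^i/2$, the $i$th term of $\Psi$ is $-100^i/54$. The earlier terms add up to at most $100^i/198$, and the later terms are negative. So $\Psi<0$.

At $\lambda=2\cdot100^i$, the $i$th term is $2\cdot100^i/27$. The earlier terms are positive, and the later terms add up to at least $-2\cdot100^i/99$. So $\Psi>0$.

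Let $\kappa_1<\dots<\kappa_{2L}$ be the values of $k_{QQ}/d$ at these $2L$ points. By (15), $\lambda_{QP}-\lambda_{QQ}=O(\epsilon^2)$. For sufficiently small $\epsilon$, (12) shows that $\Delta/d$ has a nonzero limit of sign $(-1)^j$ when $\log n/d\to\kappa_j$. Since $v\asymp\sqrt d$, Theorem 1 completes the proof. $\square$

### 5.5. Appendix E: Theorem 3

*Proof.* A fixed point of $\pi$ now produces two equal points, and we call both irregular. Each regular point $z$ has two *twins* in the other block, one sharing its $\mathbf X$ part and one sharing its $\mathbf Y$ part. For a twin $w$, we have $H_z(w)=d/2+O_P(\sqrt d)$. There are at most two other partners, and for them $H_z(w)=d+O_P(\sqrt d)$. The proof of (11), and the exclusion of irregular points and non-twin partners, are unchanged.

We have $\ell_{PQ}=\ell_{QQ}$. By (12) and $|\delta_\nu|\le C\lambda^2s$, all four distances satisfy
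$$D_{\nu\mu}(N)=\tfrac d2(x+x^2)+o(d),\qquad\text{where } -\tfrac12\big[\log x+x(1-x)\big]=N/d.$$
Here $x=1/(1+\lambda_{QQ})$ decreases with $N$. The equation $x+x^2=1$ holds at $x=1/\phi$, that is, at $N/d=\kappa_\circ$.

In case (ii), the twins are therefore farther from $z$ than the points attaining $T_P$ and $T_Q$, with probability tending to one. All conclusions of Lemma 4 then hold. Appendix B uses only these conclusions and the bounded number of partners, so it proves (ii).

In case (i), choose $\varepsilon'>0$ with $x+x^2\ge1+2\varepsilon'$ eventually. Let $\mathcal G$ be the graph joining $z$ and $w$ when $H_z(w)\le(1+\varepsilon')d/2$. Call a point *good* if it is regular and its neighbors in $\mathcal G$ are exactly its two twins. All but $o_P(n)$ points are good.

The graph of twins has one component for each cycle of $\pi$, and the expected number of cycles is at most $1+\log n$. Only $o_P(n)$ twin edges are missing from $\mathcal G$, so $\mathcal G$ has $o_P(n)$ components. The MST contains a spanning tree of each component, so only $o_P(n)$ of its edges lie outside $\mathcal G$. Its non-twin edges inside $\mathcal G$ form a forest on the points that are not good. Hence all but $o_P(n)$ of its $2n-1$ edges join twins, and $\mathfrak R^\circ/n\to2$. $\square$

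### 5.6. Appendix F: Theorem 4

*Proof.* **The bounds.** By (2), $\mathrm{TV}\to0$. Generate the data as follows. Draw $n$ independent observations from $Q$, and keep each with probability $\min(1,f/g)$. Replace each rejected observation by an independent draw from the density $(f-g)^+/\mathrm{TV}$. The result is an i.i.d. sample from $P$. For any fixed $\eta\in(0,0.1)$, at most $\eta n$ observations are replaced, with probability tending to one.

Fix $\pi$ and a *deterministic* index set $\mathcal J$ with $|\mathcal J|\le\eta n$. Let $\mathfrak R_{\mathcal J}$ be the edge count obtained by replacing exactly the observations in $\mathcal J$. At most $2\eta n$ points use a replaced observation; call them *touched*. Under $Q$ all the $\mathbf X$ and $\mathbf Y$ parts are independent, and each is used at most once. The $m$ untouched points are therefore i.i.d. with law $Q$ and independent of the touched points.

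The tree is built without the block labels. So, given the tree with its untouched vertices unnamed, their labels form a uniformly random arrangement. The proportion $p$ of joint labels among them satisfies $|p-\alpha|\le3\eta$ for large $n$.

Suppose first that these labels were independent Bernoulli$(p)$ variables. Root the tree and reveal the labels outward from the root. Each untouched nonroot vertex then disagrees with its parent with conditional probability $p$ or $1-p$. By the Azuma–Hoeffding inequality, the number of disagreements is within $\varepsilon n$ of the sum of these conditional probabilities, except with probability $2e^{-2\varepsilon^2n}$.

The uniform arrangement is obtained by conditioning on exactly $pm$ joint labels. This is the mode of the binomial law, so the event has probability at least $1/(n+1)$. The touched vertices contribute at most $2\eta n$ parent edges. Thus, for large $n$,
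$$\Pr\Big(\frac{\mathfrak R_{\mathcal J}}n\notin\big[\min(\alpha,\beta)-\varepsilon-6\eta,\ \max(\alpha,\beta)+\varepsilon+6\eta\big]\Big)\le2(n+1)e^{-2\varepsilon^2n}.$$
There are at most $e^{n\eta\log(e/\eta)}$ sets $\mathcal J$. Choose $\eta<\varepsilon$ with $\eta\log(e/\eta)<\varepsilon^2$. A union bound then covers the random set that is actually replaced. Since $\varepsilon$ is arbitrary, (3) gives both bounds.

**Attainment.** Let $d_x=d_y$, $Q=\mathcal N(0,\mathrm I)$ and $\log n/d\to\kappa$. Let $\theta\in(0,1)$ be the limit of $\lambda_{QQ}/(1+\lambda_{QQ})$, and fix $r$ with $1-\theta(1-\theta)<r<1$. The ball $U=\{\mathbf x\in\mathbb R^{d/2}:|\mathbf x|^2\le rd/2\}$ has Gaussian measure $p_0\le e^{-cd}$. Define two laws $P_\pm$ by
$$\frac{dP_\pm}{dQ}=1+t_\pm\big(\mathbf 1_U(\mathbf x)-p_0\big)\big(\mathbf 1_U(\mathbf y)-p_0\big),\qquad t_+=\frac1{p_0(1-p_0)},\quad t_-=-\frac1{(1-p_0)^2}.$$
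On $U\times U$ these ratios equal $1/p_0$ and $0$, respectively. Elsewhere they lie in $[0,2]$ for large $d$. Both laws have standard Gaussian marginals, and $I_\alpha\le\mathrm{TV}\le2p_0$.

Let $z\sim Q$ and $B(u)=B_Q(u)$. Under the tilted law, each half of $w$ has squared norm with mean $\frac d2(1-\theta(1-\theta))+o_P(d)$ and variance $O_P(d)$. Chebyshev's inequality and (10) give
$$nQ\big(B(u)\setminus(U\times U)\big)=o_P(1).$$
Together with Lemma 3(i), this shows that for every fixed $u$,
$$nP_\pm\big(B(u)\setminus(U\times U)\big)\to0,\qquad nP_-(B(u))\to0,\qquad nP_+(B(u))\to\infty.$$
Because $\mathrm{TV}\to0$, these statements also hold for $z\sim P_\pm$. For the same reason, the estimate of Lemma 4 shows that the partners of $z$ lie outside $B(u)$ with probability tending to one.

Under $P_-$, let $u\to+\infty$. All but $o_P(n)$ points then have a shuffled nearest neighbor, lying in $U\times U$.

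Under $P_+$, let $u\to-\infty$. All but $o_P(n)$ points then have a nearest neighbor in $U\times U$ that is joint or irregular. Irregular points are exchangeable with joint points, so the second possibility has probability $O(n^{-1/2})$.

In both cases $U\times U$ contains only $o_P(n)$ sample points, so $M=o_P(n)$. Lemma 1 gives $\mathfrak R/n\to\alpha$ under $P_-$ and $\mathfrak R/n\to\beta$ under $P_+$. The corresponding limits of $\widehat I$ are $1-1/(2\beta)$ and $1-1/(2\alpha)$. $\square$
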